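# Nearly Tight Communication Bounds for Distributed ℓ₀-Constrained Least Squares in High-Dimensional Gaussian Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many bits $m$ machines, each holding $n$ of $N=mn$ samples, must exchange to solve least squares under the constraint $\|w\|_0\le k$. The samples follow a $k$-sparse Gaussian linear model in dimension $p$, with an unknown covariance whose eigenvalues are polynomially bounded above and below. Suppose that $p\ge k^2$, that $N\ge k\log^2p$, and that $m$ and $n$ lie between $\mathrm{polylog}(p)$ and $k^2/\mathrm{polylog}(p)$. We prove that, in the worst case over these models, coming within one unit of the maximum log-likelihood costs $p\min\{N,k^2\}$ bits, up to polylogarithmic factors. The lower bound holds for every interactive protocol, with unlimited rounds and computation. When $N\le k^2$ in this range, nothing is substantially cheaper than sending the whole data set, even if the centralized statistical rate is attainable with about $p$ bits per machine. The upper bound is attained by distributed Newton-type pursuit with nearly exact local minimization, after pooling about $\min\{N,k^2\}$ samples.

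## 1 Introduction

Best subset selection fits a linear model with at most $k$ non-zero coefficients:

$$F^*:=\min_{w\in\mathbb R^p,\ \|w\|_0\le k}F(w),\qquad F(w):=\frac1{2N}\sum_{i=1}^N(y_i-x_i^\top w)^2. \tag{1}$$

It is the basic case of cardinality-constrained empirical risk minimization, or $\ell_0$-ERM. We suppose that the samples are i.i.d. and that each of $m$ machines stores $n=N/m$ of them. Then $F=\frac1m\sum_jF_j$, where only machine $j$ can evaluate $F_j$. We measure the quality of a $k$-sparse vector by

$$\mathrm{Gap}(w):=N\,(F(w)-F^*). \tag{2}$$

Under unit Gaussian noise, this is the loss in log-likelihood relative to the best subset. Our question is how much communication it takes to make the gap small.

### 1.1 Related work and motivation

**Distributed Newton-type pursuit.** DANE (Shamir et al., 2014) combines the global gradient with local curvature. On strongly convex quadratic problems it converges to the empirical minimizer once the local Hessians approximate the global one to a small constant relative error. Wang et al. (2017) and Jordan et al. (2019) developed $\ell_1$-regularized versions.

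Liu et al. (2019) proposed Distributed Inexact Newton-type Pursuit (DINPS) for $\ell_0$-ERM. Under restricted strong convexity and a good initialization, they showed that it reaches a statistical error floor in $O(\log m)$ rounds of $O(p)$ numbers per machine. Lan et al. (2024) and Gong & Yang (2025) gave related methods that recover the true support under eigenvalue and minimum signal conditions. These guarantees compare the output with a target parameter. They do not determine the cost of solving (1).

**Communication lower bounds.** For sparse linear regression, Braverman et al. (2016) proved that minimax estimation needs $\Omega(m\min\{n,p\})$ bits. This never exceeds the cost of one gradient per machine. Bounds superlinear in $p$ are known for adversarially chosen data (Vempala et al., 2020) and for locating a hidden correlation (Dagan & Shamir, 2018). Arjevani & Shamir (2015) bounded the number of rounds for a structured class of algorithms on convex problems.

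**Motivation.** Liu et al. asked whether Newton-type methods retain their communication efficiency under a cardinality constraint. For estimation they do. For the optimization problem itself, the obstacle could lie in the analysis, in the algorithm, or in the problem. Deciding this requires a lower bound for all protocols, in a model where estimation is easy.

### 1.2 Overview of our approach and contribution

We work in a well-specified Gaussian model with an unknown, polynomially conditioned covariance. Suppose that $p\ge k^2$, $N\ge k\log^2p$ and $\mathrm{polylog}(p)\le m,n\le k^2/\mathrm{polylog}(p)$. We show that the worst-case cost of reaching $\mathrm{Gap}\le1$ is

$$\widetilde\Theta\big(p\cdot\min\{N,k^2\}\big)\ \text{bits}. \tag{3}$$

The main contribution is the lower bound (Theorem 1), which applies in particular to computing the exact minimizer. The matching upper bound comes from an analysis of DINPS (Theorem 2).

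That analysis also shows that $\widetilde O(p)$ bits per machine give the centralized prediction rate once $n$ exceeds $k$ by polylogarithmic factors. The same budget gives $\mathrm{Gap}\le1$ once $n$ or $m$ exceeds $k^2$ by such factors. Optimization therefore needs the square of the local sample size that suffices for estimation. To our knowledge, (3) is the first bound for well-specified sparse regression that polynomially exceeds one gradient per machine.

The lower bound has three steps.

1. We design a covariance under which the competitive supports encode the words of a pairwise independent code.
2. The regression noise then creates many nearly tied words that are far apart. Covariance entries of size about $1/k$ break the ties, and a machine with $n\ll k^2$ samples cannot resolve such entries.
3. Conditioning a given word to score highly shifts every machine's data slightly. These shifts spread over so many directions that a short transcript is insensitive to almost all of them.

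### 1.3 Notation and organization

**Notation.** We write $L=\log p$. The letters $c,C$ denote positive absolute constants, and tildes in asymptotic notation hide powers of $\log(Np)$. Matrix norms are spectral unless marked otherwise, and matrix inner products are entrywise. We set $x_-=\max\{-x,0\}$.

**Organization.** Section 2 gives the model and the method. Sections 3 and 4 present the lower and upper bounds. Section 5 discusses other related work, and Section 6 concludes. All proofs are in the appendices.

## 2 The Model and the DINPS Method

**Definition 1** (Model class)**.** *The class $\mathcal P$ consists of the distributions*

$$x\sim\mathcal N(0,\Sigma),\qquad y=x^\top\bar w+\varepsilon,\qquad \varepsilon\sim\mathcal N(0,1)\text{ independent of }x,$$

*where $\|\bar w\|_0\le k$, $\|\bar w\|\le p$, and the eigenvalues of $\Sigma$ lie in $[p^{-50},p^{50}]$.*

The polynomial bounds ensure that $O(\log(Np))$ bits per number suffice. Thus the lower bound does not come from numerical precision.

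**Definition 2** (Communication complexity)**.** *In a protocol, the machines take turns writing bits on a public board. Each bit may depend on the writer's samples, the board and random coins. The board and the coins determine the next writer and the final output. Let $\mathrm{CC}(\Delta)$ be the least $B$ for which some protocol writes at most $B$ bits and, for every distribution in $\mathcal P$, outputs a $k$-sparse $w$ with $\mathrm{Gap}(w)\le\Delta$ with probability at least $2/3$.*

For the upper bound we use the following form of DINPS.

> **Algorithm 1: DINPS with one solving machine**
>
> **Input:** a sample size $n_0\le N$ and a tolerance $\eta\ge0$.
>
> **Initialization:** Set $w^{(0)}=0$. Machine 1 forms $H_0=\frac1{n_0}\sum_{i\le n_0}x_ix_i^\top$. If $n_0>n$, the other machines forward the missing samples.
>
> **For** $t=1,2,\dots$:
> 1. Compute $\nabla F(w^{(t-1)})$ by averaging the local gradients.
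> 2. Machine 1 broadcasts a $k$-sparse $w^{(t)}$ that is within $\eta/N$ of minimizing, over $k$-sparse $w$,
> $$\langle\nabla F(w^{(t-1)}),w\rangle+\tfrac12(w-w^{(t-1)})^\top H_0(w-w^{(t-1)}). \tag{4}$$

For $n_0=n$, (4) is the local objective of Liu et al. (2019) with unit step size and no proximal term. We use their option of adopting the first machine's solution, without relaxing the sparsity level. Minimizing (4) is NP-hard in general, so our upper bound concerns communication only.

## 3 Analysis for Arbitrary Protocols

### 3.1 Preliminaries

The following lemma says that a short protocol cannot notice most members of a well-spread family of small shifts. The shifts need not be orthogonal, and their number may far exceed the dimension.

**Lemma 1.** *Machines $j=1,\dots,m$ hold independent Gaussian vectors $\xi_j$ with identity covariance and run a deterministic protocol of at most $B$ bits. Let $\mathbb P_0$ be the law of the transcript when all means are zero, and $\mathbb P_l$ its law when $\xi_j$ has mean $\mu_{lj}$. Suppose that $\|\mu_{lj}\|\le\bar\mu\le1/10$, and that weights $\pi_l\ge0$ satisfy $\sum_l\pi_l\mu_{lj}\mu_{lj}^\top\preceq\tau I$ for every $j$. Then*

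$$\sum_l\pi_l\,\mathrm{KL}(\mathbb P_0\|\mathbb P_l)\le100\,\tau B+3m\,e^{-1/(8\bar\mu^2)}\sum_l\pi_l .$$

*Proof.* See Appendix A. □

### 3.2 The lower bound

**Theorem 1.** *There is an absolute constant $C_0$ such that the following holds for all sufficiently large $p$. Let $p\ge k^2$, $N\ge kL^2$, $\Delta\ge1$ and*

$$W:=\min\{k^2/\Delta^2,\ N/\Delta\}.$$

*If $\max\{m,n\}\le W/L^{C_0}$, then*

$$\mathrm{CC}(\Delta)\ge pW/L^{C_0}.$$

*Proof.* See Appendix B. □

The proof shows that a shorter protocol succeeds with probability $o(1)$ on some member of $\mathcal P$. It uses $C_0=200$, which we have not optimized. The two implications below also assume that $p\ge k^2$ and $N\ge kL^2$.

**On the error floor.** Fix $a>0$ and put

$$\Delta=\min\{k/\sqrt{m+n},\,m,\,n\}/L^{C_0+a+1}.$$

If $\Delta\ge1$, then $W\ge\max\{m,n\}L^{C_0+a+1}$, so no protocol with $mpL^a$ bits guarantees $\mathrm{Gap}\le\Delta$. In this range, every method with nearly linear communication has an optimization error floor. Changing the aggregation rule or adding acceleration cannot remove it.

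**Implications for streaming algorithms.** Take $m=\lceil L^{C_0}\rceil\le n$ and $N\le k^2$. An algorithm with $T$ passes and $S$ bits of memory yields a protocol with $mTS$ bits. Guaranteeing $\mathrm{Gap}\le1$ over $\mathcal P$ therefore requires $ST=\widetilde\Omega(Np)$. A method with $\widetilde O(p)$ bits of memory, such as finite-precision iterative hard thresholding, needs $\widetilde\Omega(N)$ passes.

## 4 Analysis for DINPS

Let $d=k\log(ep/k)$. The next result needs no eigenvalue or minimum signal condition.

**Theorem 2.** *Consider the model of Definition 1 with any covariance and any $k$-sparse $\bar w$. Let $1\le\Delta\le d$ and*

$$n_0\ge\min\{N,\ Cd^2\log^2(2d)/\Delta\}. \tag{5}$$

*With probability at least $0.9$, every run of Algorithm 1 satisfies, for all $t\ge1$,*

$$\mathrm{Gap}(w^{(t)})\le\tfrac12\mathrm{Gap}(w^{(t-1)})+\tfrac14\Delta+2\eta .$$

*Proof.* See Appendix C.1. □

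Rounding the messages turns this into a bound on bits.

**Corollary 1.** *Let $p$ be sufficiently large, $N\ge kL^2$ and $1\le\Delta\le d$. Let $n_0$ be the least integer satisfying (5). Then*

$$\mathrm{CC}(\Delta)\le Cp\,\big(m+n_0\mathbf 1\{n<n_0\}\big)\log^2(Np).$$

*Proof.* See Appendix C.2. □

For $\Delta=d$ we have $n_0=\widetilde O(k)$. Inequality (18) below shows that this accuracy already gives the centralized in-sample prediction error $O(d/N)$. For $\Delta=1$, Theorem 1 and Corollary 1 combine to give (3).

**Corollary 2.** *Let $p\ge k^2$ be sufficiently large, $N\ge kL^2$ and $L^{C_0}\le m,n\le k^2/L^{C_0}$. Then*

$$L^{-C_0}\,p\min\{N,k^2\}\le\mathrm{CC}(1)\le CL^6\,p\min\{N,k^2\}.$$

For example, take $n=k^{3/2}$, $m=k^{1/2}$ and $p=k^3$. Estimation at the centralized rate costs $\widetilde O(p)$ bits per machine. Solving (1) costs $\widetilde\Theta(np)$ bits per machine, which is the size of the local data.

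## 5 Other Related Work

**Hardness of subset selection.** Encoding combinatorial constraints in a regression design goes back to Natarajan (1995). See also Zhang et al. (2014) and Foster et al. (2015). Those results concern running time and rest on complexity assumptions. Our scores behave like the random energy model of Derrida (1981). Conditioning one word to score highly is a form of planting (Achlioptas & Coja-Oghlan, 2008).

**Information constraints.** Lemma 1 belongs to the family of hide-and-seek bounds developed by Shamir (2014), Braverman et al. (2016) and Dagan & Shamir (2018). We use the entropic Brascamp–Lieb inequality in place of their independence or low-correlation conditions.

**Sketching.** The proof of Theorem 2 follows the width-based analysis of the iterative Hessian sketch (Pilanci & Wainwright, 2016), which treats convex constraints. We replace their tangent cone by sublevel sets of the non-convex objective.

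## 6 Conclusion

In the high-dimensional regime of Corollary 2, we determined the communication cost of Gaussian $\ell_0$-ERM up to polylogarithmic factors. Pooling about $\min\{N,k^2\}$ samples and then running Newton-type pursuit is nearly optimal among all protocols.

Several cases remain open. For larger $\Delta$, our bounds differ by a factor of about $\Delta$. The hard covariance is polynomially ill-conditioned, and we do not know whether the lower bound persists for bounded condition number. The lower bound also does not cover $p<k^2$ or a constant number of machines.

## A Proof of Lemma 1

Write $\gamma$ for standard Gaussian measure in any dimension. We use two known inequalities, valid for every probability measure $q$.

* **Transportation** (Talagrand, 1996). For Lipschitz $f$, we have $|\int f\,dq-\int f\,d\gamma|\le\mathrm{Lip}(f)\sqrt{2\mathrm{KL}(q\|\gamma)}$.
* **Entropic Brascamp–Lieb** (Carlen & Cordero-Erausquin, 2009). Suppose that unit vectors $e_l$ and weights $c_l\ge0$ satisfy $\sum_lc_le_le_l^\top\preceq I$. If $q_l$ is the marginal of $q$ along $e_l$, then $\sum_lc_l\mathrm{KL}(q_l\|\gamma)\le\mathrm{KL}(q\|\gamma)$.

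The inputs that produce a transcript $\Pi$ form a product set. Let $q_j$ be $\gamma$ conditioned on its $j$-th factor. Then

$$\frac{\mathbb P_l(\Pi)}{\mathbb P_0(\Pi)}=\prod_j\rho_{lj},\qquad\rho_{lj}=\int e^{\langle\mu_{lj},\xi\rangle-\|\mu_{lj}\|^2/2}\,dq_j(\xi).$$

Hence $\mathrm{KL}(\mathbb P_0\|\mathbb P_l)=\sum_j\mathbb E_0[-\log\rho_{lj}]$. Also $\sum_j\mathrm{KL}(q_j\|\gamma)=-\log\mathbb P_0(\Pi)$, whose expectation is at most $B$.

Fix $l,j$ with $a:=\|\mu_{lj}\|>0$. Let $g=\langle\mu_{lj},\xi\rangle/a$, and let $\kappa_{lj}$ be the divergence from $\gamma$ of the law of $g$ under $q_j$. Put

$$f(g)=e^{\min\{ag,1\}-a^2/2},\qquad\rho=\int f\,dq_j\le\rho_{lj}.$$

We have $\mathbb E_0\rho=\int f\,d\gamma=1-\epsilon$, where $0\le\epsilon\le\mathbb P(\mathcal N(a,1)>1/a)\le e^{-1/(8a^2)}$.

The function $f$ is $3a$-Lipschitz, $\log f$ is $a$-Lipschitz, and $-\int\log f\,d\gamma\le a$. With $x=a\sqrt{2\kappa_{lj}}$, the transportation and Jensen inequalities give

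$$|\rho-1+\epsilon|\le3x,\qquad-\log\rho\le a+x.$$

If $x\le1/10$, then $\rho\ge1/2$, so $\rho-1-\log\rho\le(\rho-1)^2\le18x^2+2\epsilon$. If $x>1/10$, then $\rho-1-\log\rho\le5x\le50x^2$. Therefore

$$\mathbb E_0[-\log\rho_{lj}]\le\mathbb E_0[\rho-1-\log\rho]+\epsilon\le100\,\|\mu_{lj}\|^2\,\mathbb E_0\kappa_{lj}+3e^{-1/(8\bar\mu^2)}.$$

By Brascamp–Lieb, $\sum_l\pi_l\|\mu_{lj}\|^2\kappa_{lj}\le\tau\,\mathrm{KL}(q_j\|\gamma)$. Multiplying the last display by $\pi_l$ and summing over $l$ and $j$ proves the lemma. □

## B Proof of Theorem 1

We construct a random model on which every protocol with $B\le pW/L^{C_0}$ bits succeeds with probability $o(1)$. All asymptotics are uniform as $p\to\infty$, and "w.h.p." means with probability $1-o(1)$.

### B.1 Parameters, words and latent features

Take $C_0=200$ and set

$$J=\lceil\Delta\rceil,\qquad s=\lfloor\sqrt W/L^{20}\rfloor,\qquad r=\sqrt s/L,\qquad\lambda=L/r^2=L^3/s.$$

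Let $Q$ and $Q'$ be the largest powers of two not exceeding $s/L^{20}$ and $p/(4sJ)$, respectively. Put $\nu=sQ$ and $\nu'=sQ'$. The hypotheses imply

$$\begin{gathered}s\ge L^{79},\qquad sJ\le2kL^{-20},\qquad s^2J\le2NL^{-40},\qquad N\le p^2,\\ m,n\le\nu L^{-20},\qquad\lambda^2\nu\le L^{-14},\qquad\nu\le\nu',\qquad p/8\le J\nu'\le p/4.\end{gathered} \tag{6}$$

**Words.** A *word* is a vector $\theta=(a,v,u)\in\mathbb R^\nu\times\mathbb R^\nu\times\mathbb R^{\nu'}$. Each of its three parts consists of $s$ equal-length segments. Each segment has one entry equal to $1/L$ and all others zero. Thus $\|a\|=\|v\|=\|u\|=r$.

**The codebook.** Let $M$ be a power of two with $\log M=3r^2/2+O(1)$. Words correspond bijectively to bit strings of length $O(sL)$. Map each index $l\in\{0,1\}^{\log_2M}$ to a word $\theta(l)$ by applying a uniformly random Toeplitz matrix over $\mathbb F_2$ and adding a uniformly random offset.

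These *codewords* are uniform and pairwise independent (Mansour et al., 1993). A Toeplitz product is a polynomial multiplication, so the map has a Boolean circuit with $O(sL^3)$ gates of fan-in at most two (Schönhage, 1977).

**Latent features.** There are $J$ independent *blocks*. Each has its own $\nu\times\nu'$ standard Gaussian matrix $Z$, which is drawn once and is part of the model. In each block, a sample has latent features

$$\phi=(\phi_a,\phi_v,\phi_u),\qquad\phi_u=\lambda Z^\top\phi_v+e,$$

where $\phi_a,\phi_v,e$ are independent standard Gaussian vectors. We usually suppress the block index. Given $Z$, the variance of $\langle\phi,\theta\rangle$ is

$$V(\theta)=3r^2+2\lambda v^\top Zu+\lambda^2\|Zu\|^2. \tag{7}$$

A union bound over the at most $p^s$ choices of $u$ gives $\lambda\|Zu\|\le C\lambda r\sqrt{\nu+sL}\le r$ w.h.p. Hence $V(\theta)\le6r^2$ for all words and blocks.

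A *tuple* $\boldsymbol\theta=(\theta_1,\dots,\theta_J)$ consists of one codeword per block. We write $\boldsymbol\phi$ for the concatenated latent features.

### B.2 Encoding the codebook in problem (1)

Take one copy of the circuit per block. Introduce a Boolean variable for each wire, and one global flag variable. Form groups of regression coordinates as follows.

* Each gate has a group, with one coordinate for each assignment of its wires that satisfies the gate.
* Each segment has a group, with one coordinate for each assignment of the output wires that specify the segment.
* All of these coordinates assign 1 to the flag. Each of these groups also has a *null* coordinate, which assigns 0 to its wires and to the flag.

By (6), there are at most $k$ groups. Add singleton groups with no variables until there are exactly $k$. At most $3p/4+6k\le p$ coordinates have been used, and the rest belong to no group.

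Define three matrices with $p$ columns.

* $A_0$ sums the coordinates in each group.
* $A_1$ has a row for each variable and each consecutive pair of groups containing it. The row sums the coordinates that assign 1 to the variable in the first group and subtracts those in the second. It has at most $p$ rows, so $\|A_1\|\le p$.
* $A_2$ maps each non-null segment coordinate to $1/L$ times the corresponding unit vector of the latent space. Its other columns are zero.

A *transversal* is a 0/1 vector that selects one coordinate per group. Let $\bar w$ select all null and singleton coordinates, so that $A_1\bar w=0$ and $A_2\bar w=0$. Any other transversal $w$ has $A_1w=0$ exactly when it describes a correct evaluation of all $J$ circuits. In that case $A_2w$ is a tuple, and every tuple arises this way.

With $N'=N-k$ and independent standard Gaussian vectors $\psi_0,\psi_1,\psi_2$, define

$$x=p^{20}A_0^\top\psi_0+pA_1^\top\psi_1+A_2^\top\boldsymbol\phi/\sqrt{N'}+p^{-20}\psi_2,\qquad y=x^\top\bar w+\varepsilon. \tag{8}$$

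W.h.p. over the matrices $Z$, this distribution belongs to $\mathcal P$.

Let $X,\Phi,\Psi_0,\Psi_1,\Psi_2$ be the corresponding sample matrices. From now on, $y$ and $\varepsilon$ denote vectors in $\mathbb R^N$. Let $P$ project onto the orthogonal complement of the range of $\Psi_0$, and put $\tilde\varepsilon=P\varepsilon$. Define the *score*

$$S(\boldsymbol\theta)=\frac{\langle\tilde\varepsilon,\Phi\boldsymbol\theta\rangle}{\sqrt{N'}}-\frac{\|P\Phi\boldsymbol\theta\|^2}{2N'},$$

and let $S^*$ be its maximum over tuples.

**Lemma 2.** *W.h.p., the support of every $k$-sparse $w$ with $\mathrm{Gap}(w)\le\Delta$ encodes either a tuple $\boldsymbol\theta$ or $\boldsymbol\theta=0$, and $S(\boldsymbol\theta)\ge S^*-\Delta-o(1)$.*

*Proof.* Since $N\ge kL^2$, Gaussian singular value bounds and a union bound over supports give, w.h.p.,

$$\|Xw'\|\ge\tfrac12\sqrt N\,\|\Sigma^{1/2}w'\|\quad\text{for all }2k\text{-sparse }w'.$$

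Also w.h.p., $\|\varepsilon\|^2\le2N$, the matrices $\Phi,\Psi_0,\Psi_1,\Psi_2$ have norm at most $p^2$, and the smallest singular value of $\Psi_0$ is at least 1.

If $\mathrm{Gap}(w)\le\Delta$, then $\|y-Xw\|^2\le\|\varepsilon\|^2+2\Delta\le4N$. Thus $\|\Sigma^{1/2}(w-\bar w)\|\le8$, which gives $\|A_0w-\mathbf 1\|\le8p^{-20}$ and $\|A_1w\|\le8/p$.

Each of the $k$ groups therefore contains exactly one non-zero entry. So $w=w^\circ+w'$, where $w^\circ$ is a transversal and $\|w'\|\le8p^{-20}$. The integer vector $A_1w^\circ$ has norm below 1 and hence vanishes.

Now take any transversal with $A_1w^\circ=0$, and put $\boldsymbol\theta=A_2w^\circ$. For any $w'$ on its support with $\|w'\|\le p^{-15}$, (8) gives

$$y-X(w^\circ+w')=\varepsilon-\Phi\boldsymbol\theta/\sqrt{N'}-p^{20}\Psi_0A_0w'+O(p^{-10}),$$

with the error measured in Euclidean norm. Applying $P$ shows that $NF(w)\ge\|\tilde\varepsilon\|^2/2-S(\boldsymbol\theta)-o(1)$.

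Conversely, for a best tuple, some $w'$ with $\|w'\|\le p^{-15}$ cancels the component of $\varepsilon-\Phi\boldsymbol\theta/\sqrt{N'}$ in the range of $\Psi_0$. Hence $NF^*\le\|\tilde\varepsilon\|^2/2-S^*+o(1)$. □

### B.3 The linear part of the score

Let $\boldsymbol\phi^0=\Phi^\top\tilde\varepsilon/\|\tilde\varepsilon\|$ and $\boldsymbol b=\|\tilde\varepsilon\|\boldsymbol\phi^0/\sqrt{N'}$. Condition on $\Psi_0$, $\varepsilon$ and the matrices $Z$. By rotation invariance, $\boldsymbol\phi^0$ is distributed as one row of $\Phi$, and $\Phi^\top P\Phi-\boldsymbol\phi^0\boldsymbol\phi^{0\top}$ is an independent Wishart matrix. Therefore

$$S(\boldsymbol\theta)=\langle\boldsymbol b,\boldsymbol\theta\rangle-\frac{\langle\boldsymbol\phi^0,\boldsymbol\theta\rangle^2}{2N'}-\frac{\chi_{\boldsymbol\theta}}{2N'}\sum_{i=1}^JV(\theta_i). \tag{9}$$

Here each $\chi_{\boldsymbol\theta}$ has law $\chi^2_{N'-1}$ given $\Psi_0$, $\varepsilon$, $\boldsymbol\phi^0$, the matrices $Z$ and the codebook.

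In each block, write $\phi^0$ and $b$ for the parts of $\boldsymbol\phi^0$ and $\boldsymbol b$, and put

$$e_0=\phi_v^0/\|\phi^0_v\|,\qquad\zeta=Z^\top e_0,\qquad Z_\perp=Z-e_0\zeta^\top.$$

Given $\phi^0_v$, the entries of $\phi^0_u$ are i.i.d. $\mathcal N(0,1+\lambda^2\|\phi_v^0\|^2)$. Gaussian concentration and (6) show that, w.h.p., every block has the following properties:

* All entries of $\phi^0$, $b$ and $\zeta$ are $O(\sqrt L)$, and $\|\phi^0_v\|^2=(1+o(1))\nu$.
* In every segment, the entries of $b$ have mean $o(1/L)$ and variance $1+o(1)$.

From now on we condition on such values of $\Psi_0,\varepsilon,\boldsymbol\phi^0$ and the vectors $\zeta$. The codebook keeps its law, and $Z_\perp$ remains standard Gaussian with columns in $e_0^\perp$.

Let $\mathbb E_\theta$ average over a uniform word, and let $\Lambda(\beta)=\log\mathbb E_\theta e^{\beta\langle b,\theta\rangle}$. Let $\mathbb P_\beta$ be the tilted law, with density $e^{\beta\langle b,\theta\rangle-\Lambda(\beta)}$. For $0\le\beta\le2$, the segments are independent under $\mathbb P_\beta$, and each position has $1+o(1)$ times its uniform probability. Consequently

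$$\Lambda'(0)=o(r^2),\qquad\Lambda''(\beta)=(3+o(1))r^2.$$

There is thus a $\beta=1+o(1)$ with $\beta\Lambda'(\beta)-\Lambda(\beta)=\log(M/r)$. Fix it, and set $h(\theta)=\langle b,\theta\rangle-\Lambda'(\beta)$. Then $\Lambda'(\beta)=(3+o(1))r^2$, and for every function $f$,

$$M\,\mathbb E_\theta f=r\,\mathbb E_\beta[e^{-\beta h}f]. \tag{10}$$

**Lemma 3.** *For any functions $f\ge0$ and $t$ of $(v,u)$,*

$$M\,\mathbb E_\theta[f\,\mathbf 1\{h\ge t\}]\le C\,\mathbb E_\beta[fe^{-\beta t}]. \tag{11}$$

*For any number $t$ with $|t|\le r$,*

$$M\,\mathbb P_\theta(h\ge t)\ge ce^{-\beta t}. \tag{12}$$

*Proof.* Under $\mathbb P_\beta$, the $a$-part of $h$ is independent of $(v,u)$. It is a sum of independent terms of size $O(L^{-1/2})$ with total variance $(1+o(1))r^2$. The Berry–Esseen error is therefore $o(1/r)$, so $h$ falls in any unit interval with conditional probability at most $C/r$. Summing (10) over the intervals $[t+i,t+i+1)$, $i\ge0$, gives (11).

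The whole sum $h$ is centered under $\mathbb P_\beta$. Berry–Esseen likewise gives $\mathbb P_\beta(t\le h\le t+1)\ge c/r$ for $|t|\le r$, and (12) follows from (10). □

### B.4 The hidden part of the score

In a given block, let $\Xi_j$ and $E_j$ be the sample matrices of $\phi_v$ and $e$ on machine $j$. That machine's $u$-features are $\lambda\Xi_jZ+E_j$. Let $\tilde\varepsilon_j$ be its part of $\tilde\varepsilon$, and let $R$ project onto the span of the $m$ vectors $\Xi_j^\top\tilde\varepsilon_j$.

The range of $R$ consists of the direction $e_0$ and a uniformly random $(m-1)$-dimensional subspace of $e_0^\perp$, independent of $Z_\perp$. A union bound gives, w.h.p., $\|Rv\|^2\le C(m+sL)r^2/\nu$ for all words and blocks. Define

$$\tilde v=(I-R)(v-\mathbb E_\beta v),\qquad\tilde u=u-\mathbb E_\beta u,\qquad U_\theta=-\frac{\tilde v\tilde u^\top}{\|\tilde v\|\|\tilde u\|}.$$

Both $\|\mathbb E_\beta v\|^2$ and $\|\mathbb E_\beta u\|^2$ are at most $2r^2/Q$. By (6), every word then satisfies

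$$\|\tilde v-v\|+\|\tilde u-u\|\le CrL^{-10},\qquad\|U_\theta+vu^\top/r^2\|_F\le CL^{-10}. \tag{13}$$

We work on this event. Given $R$, the variable $\langle Z,U_\theta\rangle=\langle Z_\perp,U_\theta\rangle$ is standard normal. Define the *ideal score*

$$\mathcal I(\theta)=h(\theta)+L\langle Z,U_\theta\rangle.$$

Let $\mathcal I^*$ be its maximum over the codebook, and let $\delta(\theta)=\mathcal I^*-\mathcal I(\theta)$.

**Lemma 4.** *W.h.p., $S^*\ge Jr^2$ and every tuple satisfies*

$$S^*-S(\boldsymbol\theta)\ge(1-o(1))\sum_i\delta(\theta_i)-o(J).$$

*Proof.* Put $z(\theta)=10L+2h(\theta)_-$. By (10),

$$\mathbb E\sum_le^{-z(\theta(l))}\le p^{-10}M\,\mathbb E_\theta e^{\beta h}=rp^{-10}.$$

So w.h.p. this sum is at most $p^{-5}$ in every block. We may therefore impose simultaneously any bounds that fail with probability $Ce^{-z(\theta)}$ for each codeword, or $Ce^{-\sum_iz(\theta_i)}$ for each tuple.

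*Terms within a block.* By (7),

$$\frac{V(\theta)}2+L\langle Z,U_\theta\rangle=\frac{3r^2}2+L\Big\langle Z_\perp,U_\theta+\frac{vu^\top}{r^2}\Big\rangle+\frac{\lambda^2\|Z_\perp u\|^2}2+f(\theta),$$

where $f=f_1f_2+f_2^2/2$ with $f_1=\langle e_0,v\rangle$ and $f_2=\lambda\langle\zeta,u\rangle$.

By (13), the second term on the right is $O(L^{-9}\sqrt z)$. The third has law $\frac12\lambda^2r^2\chi^2_{\nu-1}$. Its mean is $o(r^2)$, and its deviation is at most $C\lambda^2r^2(\sqrt{\nu z}+z)\le CL^{-6}z$.

The functions $f_1$ and $f_2$ are sums of $s$ terms of sizes $O(L^{9.5}/s)$ and $O(L^{2.5}/s)$, respectively. Thus $|f|\le CL^{12}$. By Hoeffding's inequality, there is a constant $\bar f=O(L^{12})$ with

$$\mathbb P_\beta\big(|f-\bar f|>CL^{12}s^{-1/4}\big)\le4e^{-\sqrt s/2}.$$

By (11), w.h.p. no codeword with $h\ge-L^{20}$, in any block, lies in this exceptional set. Hence all codewords satisfy $|f-\bar f|\le1/L+CL^{-8}h_-$.

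*Terms involving all blocks.* The second term of (9) is $O(J^2s^2/N)=o(J)$. Put $z=\sum_iz(\theta_i)\ge J$. Replacing $\chi_{\boldsymbol\theta}/N'$ by 1 changes (9) by at most

$$CJr^2\big(\sqrt{z/N}+z/N\big)\le Cr^2\sqrt{J/N}\,z\le L^{-6}z.$$

Collecting these bounds, there is a number $S_0=(\frac32+o(1))Jr^2$, independent of the tuple, such that

$$\Big|S(\boldsymbol\theta)-S_0-\sum_i\mathcal I(\theta_i)\Big|\le o(J)+CL^{-6}\sum_ih(\theta_i)_-. \tag{14}$$

*Absorbing the error.* We also impose $|\langle Z,U_\theta\rangle|\le\sqrt{2z(\theta)}$ for all codewords. This implies $h_-\le2\mathcal I_-+CL^2$.

By (12), pairwise independence and Chebyshev's inequality, a block has no codeword with $h\ge-L^2$ with probability at most $Ce^{-\beta L^2}$. So w.h.p. $\mathcal I^*\ge-CL^2$ in every block, and $h_-\le2\delta+CL^2$.

The right side of (14) is therefore $o(1)\sum_i(1+\delta(\theta_i))$. Apply (14) to $\boldsymbol\theta$ and to the tuple of blockwise maximizers. □

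### B.5 The best codeword exceeds a threshold

In each block, define $T$ by

$$e^{-\beta T+\beta^2L^2/2}=L,\qquad\text{so that}\qquad T=(\tfrac12+o(1))L^2.$$

Below, $g$ denotes a standard normal variable.

**Lemma 5.** *In each block, $\mathbb P(\mathcal I^*<T+4)=o(1)$.*

*Proof.* Condition on $R$, and let $Y$ count the indices $l$ with $\mathcal I(\theta(l))\ge T+4$. By (12),

$$\mathbb EY\ge c\,\mathbb E\big[e^{\beta(Lg-T)}\mathbf 1\{|g|\le L^2\}\big]\ge cL.$$

By pairwise independence, $\mathbb E\,Y(Y-1)$ is at most $M^2$ times the probability that two independent uniform words $\theta,\theta'$ both reach $T+4$. Write $g_1=\langle Z,U_\theta\rangle$ and $g_2=\langle Z,U_{\theta'}\rangle$. Call an outcome *exceptional* if $\langle v,v'\rangle>r^2L^{-10}$ or $\max\{|g_1|,|g_2|\}>L^2$.

Under $\mathbb P_\beta\times\mathbb P_\beta$, the segments of $v$ and $v'$ agree independently, each with probability at most $2/Q$. By Hoeffding's inequality and Gaussian tails, exceptional outcomes then have probability at most $Ce^{-L^4/2}$. Apply (11) to each word and then use Cauchy–Schwarz. The contribution of these outcomes is at most

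$$C\,\mathbb E_{\beta\times\beta}\mathbb E_Z\big[e^{\beta L(g_1+g_2)}\mathbf 1\{\text{exceptional}\}\big]\le Ce^{CL^2-L^4/4}=o(1).$$

For all other outcomes, (13) bounds the correlation of $g_1$ and $g_2$ by $CL^{-10}$ in absolute value. On $[-L^2,L^2]^2$, their joint density is then at most $1+o(1)$ times the product density. Hence

$$\mathbb E\,Y(Y-1)\le(1+o(1))(\mathbb EY)^2+o(1).$$

Chebyshev's inequality gives $\mathbb P(Y=0)=o(1)$. □

### B.6 A short protocol stays below the threshold

Let $\hat l_i$ be the index encoded by the protocol's output in block $i$, with a fixed default if the output encodes no tuple. Write $\hat\theta_i=\theta(\hat l_i)$.

**Lemma 6.** *If the protocol uses $B\le ps^2/L^{13}$ bits, then $\frac1J\sum_i\mathbb P(\mathcal I(\hat\theta_i)\ge T)=o(1)$.*

*Proof.* *Conditioning.* Let $\mathcal G$ be generated by:

* the codebook, the protocol's coins, $\varepsilon$, $\Psi_0$, $\Psi_1$ and $\Psi_2$;
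* in every block, the $a$-features, the $v$-features, $RZ$ and the vectors $E_j^\top\tilde\varepsilon_j$.

This determines $\boldsymbol\phi^0$, $\zeta$, $h$ and every $U_\theta$. Two kinds of randomness remain. One is $(I-R)Z$ in each block. The other is $\xi_j$, the projection of the columns of machine $j$'s matrices $E_j$ onto $\tilde\varepsilon_j^\perp$. Given $\mathcal G$, these are independent standard Gaussians on their respective subspaces.

*The candidate directions are well spread.* In a given block, let

$$\pi(\theta)=\mathbb P\big(g\ge(T-h(\theta))/L\big),\qquad\pi_l=\pi(\theta(l)),\qquad U_l=U_{\theta(l)}.$$

By (11), w.h.p. all codewords in all blocks have $h\le L$. Any word with $h\le L$ has $\pi\le e^{-L^2/32}$.

Averaging (11) over $g$ gives $M\,\mathbb E_\theta[\pi f]\le CL\,\mathbb E_\beta f$ for every non-negative function $f$ of $(v,u)$. Under $\mathbb P_\beta$, the vectors $v$ and $u$ are independent, with covariances at most $(2r^2/\nu)I$ and $(2r^2/\nu')I$. Write $U\otimes U$ for the outer product of the vectorization of $U$ with itself. By (13),

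$$M\,\mathbb E_\theta[\pi\,U_\theta\otimes U_\theta]\preceq\frac{CL}{\nu\nu'}I .$$

By pairwise independence, the sum $\sum_l\pi_l\mathbf 1\{h(\theta(l))\le L\}\,U_l\otimes U_l$ has mean squared Frobenius deviation at most $CLe^{-L^2/32}$. This is smaller than any power of $1/p$. So w.h.p., in every block,

$$\max_l\pi_l=o(1),\qquad\sum_l\pi_l\,U_l\otimes U_l\preceq\frac{CL}{\nu\nu'}I,\qquad\sum_l\pi_l\le CL, \tag{15}$$

where the last bound follows by taking the trace. Also $\|\Xi_j\|\le2\sqrt\nu$ for all machines and blocks, w.h.p. Fix a value of $\mathcal G$ with these properties.

*Planting.* Let $\mathbb P_Z$ be the law of the transcript given $\mathcal G$ and the matrices $Z$ of all blocks. The event $\mathcal I(\theta(l))\ge T$ has probability $\pi_l$ and concerns only the coordinate $\langle Z,U_l\rangle$.

To sample $Z$ conditionally on this event, draw $Z$ unconditionally and replace it by

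$$Z+\alpha_lU_l,\qquad\alpha_l=g_l-\langle Z,U_l\rangle.$$

Here $g_l$ is an independent normal variable conditioned to exceed $(T-h(\theta(l)))/L$. The other blocks are unchanged. Since $\sum_l\mathbb P_Z(\hat l=l)=1$,

$$\begin{aligned}\mathbb P(\mathcal I(\hat\theta)\ge T\mid\mathcal G)&=\sum_l\pi_l\,\mathbb E\,\mathbb P_{Z+\alpha_lU_l}(\hat l=l)\\&\le\max_l\pi_l+\sum_l\pi_l\,\mathbb E\,\mathrm{TV}(\mathbb P_Z,\mathbb P_{Z+\alpha_lU_l}).\end{aligned} \tag{16}$$

By (11), the terms with $|\alpha_l|>L^2$ contribute, on average over the codebook, at most

$$C\,\mathbb E\big[e^{\beta(Lg-T)}\mathbf 1\{|g|>L^2/2\}\big]+CL\,\mathbb P(|g|>L^2/2)=o(1).$$

*Applying Lemma 1.* Fix the matrices $Z$ and all the $\alpha_l$. Keep the pairs $(i,l)$ of a block and an index for which $|\alpha_l|\le L^2$.

Replacing $Z$ by $Z+\alpha_lU_l$ changes machine $j$'s $u$-features in that block by $\mu_{ilj}=\alpha_l\lambda\Xi_jU_l$. The responses do not change, because $A_2\bar w=0$. Since $RU_l=0$, the columns of $\mu_{ilj}$ are orthogonal to $\tilde\varepsilon_j$. The change is therefore exactly a shift in the mean of $\xi_j$, of Frobenius norm at most $2L^2\lambda\sqrt\nu\le2L^{-5}$.

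Different blocks occupy orthogonal coordinates of $\xi_j$. By (15), Lemma 1 applies to all retained pairs together, with

$$\tau=L^4\lambda^2\cdot4\nu\cdot\frac{CL}{\nu\nu'}\le\frac{CL^{11}J}{ps^2}.$$

Pinsker's inequality and Cauchy–Schwarz now give

$$\frac1J\sum_{i,l}\pi_{il}\,\mathrm{TV}_{il}\le\Big[CL\Big(\frac{L^{11}B}{ps^2}+mLe^{-L^{10}/32}\Big)\Big]^{1/2}=o(1).$$

Averaging (16) over the blocks completes the proof. □

### B.7 Completion of the proof

We have $pW/L^{200}\le ps^2/L^{13}$, so Lemma 6 applies.

Suppose that the protocol succeeds and that the events of Lemmas 2 and 4 hold. Its output cannot encode $\boldsymbol\theta=0$, since $S(0)=0$ and $S^*\ge Jr^2$. It therefore encodes a tuple with $\sum_i\delta(\hat\theta_i)\le2J$. At least half of the blocks then have $\delta(\hat\theta_i)\le4$.

In each such block, either $\mathcal I^*<T+4$ or $\mathcal I(\hat\theta_i)\ge T$. By Lemmas 5 and 6, the expected fraction of blocks with either property is $o(1)$. Markov's inequality shows that the protocol succeeds with probability $o(1)$.

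The random model belongs to $\mathcal P$ w.h.p. Hence the success probability is $o(1)$ for some member of $\mathcal P$. □

## C Proofs for Section 4

### C.1 Proof of Theorem 2

If $n_0=N$, then (4) equals $F$ up to a constant and the claim is immediate. Assume that $n_0<N$.

**Geometry.** Fix $X$, and let $K=\{X(w-\bar w):\|w\|_0\le k\}$. This is a closed set containing 0. Define

$$\varphi(z)=\max_{u\in K}\big\{\langle z,u\rangle-\tfrac12\|u\|^2\big\},\qquad A(z)=\sup_{u\in K\setminus\{0\}}\frac{|\langle z,u\rangle|}{\|u\|}.$$

The set $K$ lies in a union of $\binom pk$ subspaces of dimension at most $k+1$. Thus, for a standard Gaussian vector $g$,

$$\mathbb EA(g)^2\le Cd. \tag{17}$$

Let $\hat u$ attain $\varphi(\varepsilon)$, and put $G(u)=\varphi(\varepsilon)-\langle\varepsilon,u\rangle+\|u\|^2/2$. Then $\mathrm{Gap}(w)=G(X(w-\bar w))$. Since $\varphi\ge0$,

$$\|\hat u\|\le2A(\varepsilon),\qquad\|u\|^2\le4G(u)+4A(\varepsilon)^2. \tag{18}$$

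**Width of the sublevel sets.** Let $g$ be independent of $\varepsilon$. For $\alpha>0$, put $a=\sqrt{1+\alpha^2}$. A maximizer defining $\varphi(a\varepsilon)$ has norm at most $2aA(\varepsilon)$, so

$$\varphi(a\varepsilon)-\varphi(\varepsilon)\le2a(a-1)A(\varepsilon)^2\le2\alpha^2A(\varepsilon)^2.$$

Since $\varepsilon+\alpha g$ has the same law as $a\varepsilon$,

$$\mathbb E\sup_{u\in K}\{\alpha\langle g,u-\hat u\rangle-G(u)\}=\mathbb E\varphi(\varepsilon+\alpha g)-\mathbb E\varphi(\varepsilon)\le C\alpha^2d.$$

Taking $\alpha=\sqrt{x/d}$ and using the symmetry of $g$ gives, for every $x>0$,

$$\mathbb E\sup_{G(u)\le x}|\langle g,u-\hat u\rangle|\le C\sqrt{dx}. \tag{19}$$

Let $\mathcal T=\{(u-\hat u)/\sqrt{G(u)+\Delta}:u\in K\}$. Write $\mathrm{rad}(\mathcal T)=\sup_{v\in\mathcal T}\|v\|$ and $\omega(\mathcal T)=\mathbb E_g\sup_{v\in\mathcal T}|\langle g,v\rangle|$.

With probability at least $0.99$ we have $A(\varepsilon)^2\le Cd$. On this event, (18) gives $\mathrm{rad}(\mathcal T)^2\le Cd/\Delta$. By (17) and (18), the points with $G\ge d$ contribute at most $C\sqrt d$ to $\omega(\mathcal T)$. For the other points, sum (19) over $x=1,2,4,\dots$ up to $2d$. By Markov's inequality, with probability at least $0.95$,

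$$\mathrm{rad}(\mathcal T)\le C\sqrt{d/\Delta},\qquad\omega(\mathcal T)\le C\sqrt d\log(2d). \tag{20}$$

**The Hessian error.** Let $\Pi$ project onto the first $n_0$ sample coordinates, and put $D=(N/n_0)\Pi-I$. Rotating $X$ and $\varepsilon$ by a common orthogonal matrix preserves both their joint law and the function $F$. We may therefore take $\Pi$ to be a uniformly random projection of rank $n_0$, independent of $(X,\varepsilon)$.

For an $n_0\times N$ standard Gaussian matrix $\Gamma$ and a bounded set $\mathcal S$, the matrix deviation inequality (Liaw et al., 2017) gives

$$\mathbb E\sup_{v\in\mathcal S}\Big|\frac{\|\Gamma v\|^2}{n_0}-\|v\|^2\Big|\le C\Big(\frac{\omega(\mathcal S)\,\mathrm{rad}(\mathcal S)}{\sqrt{n_0}}+\frac{\omega(\mathcal S)^2}{n_0}\Big).$$

If $\Pi$ projects onto the row space of $\Gamma$, then $\mathbb E[\Gamma^\top\Gamma/n_0\mid\Pi]=(N/n_0)\Pi$. By Jensen's inequality, the same bound holds for $\mathbb E\sup_{v\in\mathcal S}|v^\top Dv|$.

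Apply this to $\mathcal S=\mathcal T\pm\mathcal T$ and polarize. By (5), (20) and Markov's inequality, with total probability at least $0.9$,

$$\sup_{v,v'\in\mathcal T}|v^\top Dv'|\le1/8.$$

**The recursion.** Let $u_t=X(w^{(t)}-\bar w)$, $v_t=u_t-\hat u$ and $G_t=G(u_t)$. Up to a constant, $N$ times (4) equals

$$G(u)+\tfrac12(u-u_{t-1})^\top D(u-u_{t-1}).$$

Comparing $u_t$ with $\hat u$ gives

$$G_t\le v_t^\top Dv_{t-1}-\tfrac12v_t^\top Dv_t+\eta\le\tfrac18(G_t+\Delta)+\tfrac1{16}(G_{t-1}+\Delta)+\eta.$$

Rearranging proves the theorem. □

### C.2 Proof of Corollary 1

With probability at least $0.9$, all data entries are at most $(Np)^C$ in magnitude, and the $2k$-sparse eigenvalues of both $X^\top X/N$ and $H_0$ are at least $p^{-50}/4$. We work on this event and on that of Theorem 2.

Then $\mathrm{Gap}(0)\le(Np)^C$, and every $k$-sparse point with gap at most $\mathrm{Gap}(0)+\Delta$ has polynomially bounded norm. The minimizers of (4) at such a point are also polynomially bounded. This remains true after inverse-polynomial perturbations of the samples and gradients, provided the exponent is large enough.

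Round all forwarded samples, gradients and iterates to precision $(Np)^{-C'}$ for a sufficiently large constant $C'$. Exact minimization of the rounded objective then implements Algorithm 1 with $\eta\le1/16$. By induction and Theorem 2, the iterates remain in the bounded region and

$$\mathrm{Gap}(w^{(t)})\le2^{-t}\,\mathrm{Gap}(0)+\Delta/2+1/4.$$

Thus $O(\log(Np))$ rounds suffice. Each costs $O(mp\log(Np))$ bits. Forwarding samples is needed only when $n<n_0$, and costs $O(n_0p\log(Np))$ bits. □
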